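\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate,parskip,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}{Remark}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\Tr}{Tr}

\title{A Reed--Muller barrier for efficient tomography\\ of states with bounded stabilizer extent}
\author{Claude}
\date{Autonomous unpublished manuscript}

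\begin{document}
\maketitle

\begin{abstract}
The boosting framework of Arunachalam and Dutt, together with the algorithmic polynomial Freiman--Ruzsa theorem, learns an $n$-qubit state of stabilizer extent $\xi$ to trace distance $\varepsilon$ in time $\poly(n,\xi,1/\varepsilon)$. If time is unlimited, $O(n^2\xi^2/\varepsilon^4)$ copies suffice. We show that fast algorithms cannot approach this number unless a long-standing threshold in coding theory can be passed. Assume that, for every $\alpha>1/4$, second-order Reed--Muller codes of length $N$ cannot be decoded in quantum polynomial time at amplitude $N^{-\alpha}$ in unit Gaussian noise. Then every learner that runs in time $\poly(2^n,\xi,1/\varepsilon)$ and uses $\poly(n)\,\xi^a/\varepsilon^b$ copies has $a\geq4$ and $b\geq6$.

\vspace{2mm}

Both exponents are attained within this time bound. We give an unconditional algorithm that uses $O(n^{3/2}\xi^4\varepsilon^{-6}\log(1/\varepsilon))$ copies and time $\poly(2^n,\xi,1/\varepsilon)$. It reuses one batch of copies across many boosting steps. Under the same decoding assumption, we also obtain nearly quadratic copy lower bounds for efficiently learning stabilizer decompositions and states of bounded stabilizer rank.
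\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

\textbf{\emph{Quantum motivation.}} The stabilizer extent $\xi(\psi)$ is the least value of $\sum_i|c_i|$ over all expansions $\ket\psi=\sum_ic_i\ket{s_i}$ into stabilizer states. It governs the cost of leading classical simulation methods~\cite{BBC19}. Arunachalam and Dutt~\cite{AD26} showed that it also controls learning: a weak agnostic learner for a succinct, efficiently preparable class can be boosted to tomography of all states with bounded extent over that class. Their stabilizer algorithm became polynomial-time when Arunachalam, Dutt, Grewal and Gupte~\cite{ADGG26} proved the algorithmic polynomial Freiman--Ruzsa theorem.

What remains is the polynomial itself, and the first open question of~\cite{AD26} asks for a better dependence on the parameters. Their lower bound is $\Omega(n+\xi^2)$ copies. No information-theoretic argument can raise this exponent of $\xi$, because a standard net argument learns these states from $O(n^2\xi^2/\varepsilon^4)$ copies.\footnote{If $\xi/\varepsilon\geq2^n$, use ordinary tomography. Otherwise, sparsification~\cite{BBC19} approximates the state by a sum of $O(\xi^2/\varepsilon^2)$ stabilizer states with coefficients of equal modulus. This gives a net whose size has logarithm $O(n^2\xi^2/\varepsilon^2)$. Estimate the rank-one Helstrom projectors of all pairs in the net by classical shadows~\cite{HKP20}, and output the best fit.} That argument ends in an exhaustive search. This leads to the question we study.
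\begin{quote}
\centering
\emph{How many copies does a time-efficient learner of states with bounded stabilizer extent need?}
\end{quote}

\noindent\textbf{\emph{Classical motivation.}} The amplitudes of a graph state form a codeword of the second-order Reed--Muller code. Suppose a $\pm1$ codeword of length $N$ is multiplied by an amplitude $\mu$ and observed in standard Gaussian noise. Exhaustive search recovers it for $\mu$ of order $N^{-1/2}\log N$. In polynomial time, one can multiply the received word by a shift of itself and take a Walsh--Hadamard transform, which works for $\mu\geq N^{-1/4}\poly(\log N)$. The exponent $1/4$ goes back to Sidel'nikov and Pershakov~\cite{SP92}, and recursive decoding reaches it as well~\cite{Dum04}. We know of no polynomial-time decoder with a better exponent. We show that any improvement on the exponent $4$ in efficient tomography would produce one.

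\subsection{Main results}

As in~\cite{AD26}, extent is the $\ell_1$-norm and not its square. We allow learners a generous amount of time.

\begin{tcolorbox}
\begin{definition}[Feasible learner]\label{def:learner}
A \emph{learner} receives $n$, $\xi\geq1$, $\varepsilon\in(0,1/2]$ and copies of an $n$-qubit state $\ket\psi$. It may measure the copies jointly, and it outputs a unit vector. Whenever $\xi(\psi)\leq\xi$, the output must be within trace distance $\varepsilon$ of $\ket\psi$ with probability at least $2/3$. The learner is \emph{feasible} if it runs in time $\poly(2^n,\xi,1/\varepsilon)$.
\end{definition}
\end{tcolorbox}

In particular, every learner with running time $\poly(n,\xi,1/\varepsilon)$ is feasible, and the output need not have small extent.\footnote{A hypothesis given as a sum of stabilizer states can be expanded into a vector within the time bound. So can a hypothesis given as a circuit, by tomography of the circuit's output to error $\varepsilon/100$. Our lower bound tolerates this extra error.}

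For $N=2^h$, let $\Gamma_h\subseteq\{\pm1\}^N$ consist of the vectors $((-1)^{q(z)})_{z\in\FF_2^h}$, where $q$ is a polynomial of degree at most two. Throughout, $G$ denotes a standard Gaussian vector in $\RR^N$. To \emph{decode at amplitude $\mu$} is to recover every $S\in\Gamma_h$ from $G+\mu S$ with probability $1-o(1)$.

\begin{conjecture}[Reed--Muller decoding threshold]\label{conj:rm}
For every fixed $\alpha>1/4$, no quantum algorithm decodes at amplitude $N^{-\alpha}$ in time $\poly(N)$.
\end{conjecture}

Our first result is a reduction. The conjecture is needed only for its last sentence.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $a\in[2,4)$. Suppose there is a feasible learner that uses at most
$$
\poly(n)\cdot(\xi/\varepsilon)^a/\varepsilon^2
$$
copies. It is enough that it works for $\varepsilon=1/2$ and all $n,\xi$, or for $\xi=2$ and all $n,\varepsilon$. Then for every $\alpha\in(0,1/a)$, a quantum algorithm decodes at amplitude $N^{-\alpha}$ in time $\poly(N)$.

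Hence, under Conjecture~\ref{conj:rm}, a feasible learner using $\poly(n)\,\xi^{a'}/\varepsilon^{b'}$ copies has $a'\geq4$ and $b'\geq6$.
\end{theorem}

The case $a=2$ says that a feasible learner with the copy complexity of the net argument would decode almost down to the threshold of exhaustive search. Our second result shows that Theorem~\ref{thm:lower} identifies the right exponents for feasible learners.

\begin{theorem}[Matching algorithm]\label{thm:upper}
There is a learner that runs in time $\poly(2^n,\xi,1/\varepsilon)$ and uses $O\big(n^{3/2}\,\xi^4\varepsilon^{-6}\log(1/\varepsilon)\big)$ copies.
\end{theorem}

This running time is polynomial in $\xi/\varepsilon$ when $n=O(\log(\xi/\varepsilon))$, which is the regime of our hard instances. In general it is exponential in $n$.

The lower bound extends to two other tasks considered in~\cite{AD26}.

\begin{corollary}\label{cor:apps}
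Assume Conjecture~\ref{conj:rm} and fix $\gamma\in(0,1)$. Neither of the following is possible with success probability $2/3$.
\begin{enumerate}[$(i)$]
\item \emph{Decomposition.} Given $\poly(n)/\tau^{2-\gamma}$ copies of an arbitrary $\ket\psi$, output in time $\poly(2^n,1/\tau)$ a vector $v$ with $\norm v\leq1.1$ such that, for some choice of the global phase of $\psi$,
$$\max_{s\in\Stab}|\langle s|\psi-v\rangle|^2\leq\tau.$$
\item \emph{Stabilizer rank.} Given $\poly(n)\,r^{2-\gamma}$ copies of a state of stabilizer rank at most $r$, learn it to trace distance $1/2$ in time $\poly(2^n,r)$.
\end{enumerate}
\end{corollary}

Item $(i)$ is the guarantee of~\cite[Theorem 1.2]{AD26} for stabilizer states, together with a norm bound that their algorithm satisfies for small $\tau$. For item $(ii)$, a net argument uses only $O(n^2r)$ copies if time is unlimited.

\paragraph{Prior work.} The copy lower bound of~\cite{AD26} is information-theoretic. So is the $\Omega(n/\tau)$ bound of Chen, Gong, Ye and Zhang~\cite{CGYZ25} for agnostic stabilizer learning of mixed inputs at fidelity $\tau$. Recent algorithms for bounded stabilizer rank~\cite{Dut26,SL26} bound the extent and then call the bounded-extent learner. We are not aware of an earlier superquadratic lower bound in $\xi$ for efficient learners, or of an earlier feasible learner that is quartic in $\xi$.

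Chen, Gong, Haferkamp and Quek~\cite{CGHQ25} study gaps between information and computation in quantum learning through the low-degree method. Wein~\cite{Wei23} applies that method to noise-free sums of many rank-one tensors, a classical relative of our hard instances. Those lower bounds concern restricted families of algorithms. Theorem~\ref{thm:lower} applies to arbitrary measurements and post-processing. Our plan of turning a sample-efficient improper learner into a distinguisher follows Daniely, Linial and Shalev-Shwartz~\cite{DLS13}. The other ideas we borrow are credited in the overview.

\subsection{Technical overview}

\paragraph{High-level idea.} We store a vector $x\in\RR^N$ in the amplitudes of a state on $\log_2N+1$ qubits. Suppose a learner uses far fewer than $N$ copies. It succeeds when $x$ is a combination of codewords with small $\ell_1$-norm. It must fail when $x$ contains fresh Gaussian noise, because its copies cannot carry enough information. Since we know $x$, we can check whether it succeeded.

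This gives a test for noise-free sums of \emph{many} codewords. A decoder faces \emph{one} codeword in overwhelming noise, and on such inputs the learner promises nothing. We bridge the two settings in two stages.

\paragraph{\emph{Stage 1: Exchanging codewords for noise.}} We interpolate between a random sum of codewords and a vector that is mostly Gaussian. Along the way we remove codewords of some amplitudes, insert a few codewords of other amplitudes, and add noise. The rates are Lagrange interpolation weights, chosen so that a large constant number of moments never change. Moment matching is a classical tool for statistical lower bounds~\cite{LNS99,CL11}. Here it ensures that the test's advantage comes entirely from Hermite components of high degree.

\paragraph{\emph{Stage 2: Amplifying the high-degree part.}} The advantage per exchanged codeword is only inverse polynomial. However, if we start from a slightly stronger signal and add the noise ourselves, we can average over that noise. This preserves the mean of the statistic and shrinks its high-degree components by an arbitrarily large polynomial factor. Nagda and Raghavendra~\cite{NR25} use a noise operator in this way for planted clique. Hypercontractivity then gives a reliable detector, and folding the received word turns the detector into a decoder.

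\paragraph{\emph{Why is the exponent four?}} A stabilizer projector is an average of signed Paulis. So if the current hypothesis subspace misses most of $\ket\psi$, some Pauli witnesses this with a discrepancy of order $1/k$, where $k\approx\xi^2$. Matrix multiplicative weights needs about $nk^2$ such witnesses, as in online learning and shadow tomography~\cite{Aar18,ACHKN18,KGKB25}. Spending $k^2$ fresh copies on each witness would cost $k^4$ copies.

Instead we keep one batch of about $k^2$ copies and apply soft threshold measurements to it, in the manner of~\cite{AR19,BO21}. We account for the damage to each single copy, an approach related to that of Sinha~\cite{Sin25}. The damage may grow far beyond $1/k$, so the answers need not be accurate for $\ket\psi$. This is harmless. We measure progress against the damaged state, and a witness exists as long as that state has large constant fidelity with $\ket\psi$.

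\subsection{Discussion and open questions}
\begin{enumerate}
\item \emph{Polynomial time in $n$.} Can $\poly(n)\,\xi^4/\varepsilon^6$ copies be achieved in time $\poly(n,\xi,1/\varepsilon)$? For that running time we prove only the conditional lower bound.
\item \emph{The assumption.} Conjecture~\ref{conj:rm} has been tested less than assumptions such as planted clique. Its support is the state of the art in decoding and the calculation in Appendix~\ref{app:lowdeg}. Can it be derived from a more established assumption?
\item \emph{Arbitrary inputs.} Is the exponent in Corollary~\ref{cor:apps}$(i)$ attained? Our algorithm uses the extent promise to tolerate the damage to its copies.
\end{enumerate}

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix. Learners are clocked, so they obey their time and copy bounds and output a unit vector on every input. We describe algorithms with real arithmetic, Gaussian sampling and arbitrary two-qubit gates. Polynomially many bits of precision suffice throughout.

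\subsection{Gaussian analysis}

For $f:\RR^N\to\RR$, let $\norm f_p=(\E|f(G)|^p)^{1/p}$, and let $f_j$ be the degree-$j$ Hermite component of $f$. Let $G'$ be an independent copy of $G$. For $\rho\in[0,1]$, put $U_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}\,G')$. The following facts are standard; see~\cite[Chapter 11]{OD14}.

\begin{fact}\label{fact:gauss}
Let $f$ be bounded and measurable.
\begin{enumerate}[$(i)$]
\item $U_\rho f=\sum_j\rho^jf_j$, and $\E\,U_\rho f(G+v)=\E f(G+\rho v)$ for every $v\in\RR^N$.
\item (Hypercontractivity) $\norm{U_\rho f}_2\leq\norm f_{1+\rho^2}$.
\item $f_2(y)=\frac12\E\big[f(G')\langle yy^{\mathsf T}-\id,\,G'G'^{\mathsf T}-\id\rangle\big]$. For symmetric $M$, $\E\langle M,G'G'^{\mathsf T}-\id\rangle^2=2\norm M_F^2$.
\item For $s>0$, $\frac{d}{ds}\E f(sG)=s^{-1}\,\E\big[f(sG)(\norm G^2-N)\big]$.
\end{enumerate}
\end{fact}

\subsection{Codewords and states}

Write $\Gamma=\Gamma_h$. It is a group under the entrywise product $\circ$, and it contains the all-minus vector. A uniform $S\in\Gamma$ satisfies $\E\,SS^{\mathsf T}=\id$. Define
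$$
\norm x_\Gamma=\min\Big\{\sum_{S\in\Gamma}|c_S|:\ x=\sum_{S\in\Gamma}c_SS\Big\}.
$$
Since $x=\E_S[\langle S,x\rangle S]$, we have $\norm x_\Gamma\leq\E_S|\langle S,x\rangle|\leq\norm x$.

Given $\varepsilon$, we encode $x\in\RR^N$ in the $(h+1)$-qubit state
\begin{equation}\label{eq:encode}
\ket{\psi_x}\ \propto\ \ket0\ket{0^h}+\frac{4\varepsilon}{\sqrt N}\,\ket1\sum_{z\in\FF_2^h}x_z\ket z.
\end{equation}
The right side has norm at least $1$. For $S\in\Gamma$, the vector $N^{-1/2}\sum_zS_z\ket z$ is a stabilizer state. Therefore
\begin{equation}\label{eq:extent}
\xi(\psi_x)\leq1+4\varepsilon\norm x_\Gamma.
\end{equation}

Our algorithm uses the extent promise only through the next fact, a form of the known relation between extent and generalized robustness~\cite{Reg18}.

\begin{fact}\label{fact:dominate}
If $\xi(\psi)\leq\xi$, then $\proj\psi\preceq\xi^2\sigma_*$ for a density matrix $\sigma_*$ that is a convex combination of signed Pauli matrices.
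\end{fact}
\begin{proof}
Take $\sigma_*=\sum_i|c_i|\proj{s_i}/\norm c_1$. By Cauchy--Schwarz, $|\langle v|\psi\rangle|^2\leq\norm c_1^2\langle v|\sigma_*|v\rangle$ for all $v$. Each $\proj{s_i}$ is the average of the elements of its signed stabilizer group.
\end{proof}

\begin{theorem}[{\cite{GKKT20}; \cite[Theorem 1.2]{PSTW25}}]\label{thm:qst}
A pure state in $\mathbb C^d$ can be learned to infidelity $\epsilon$, with probability $1-\delta$, from $O((d+\log(1/\delta))/\epsilon)$ copies and in time polynomial in this number.
\end{theorem}

\section{From tomography to decoding}

In this section we prove Theorem~\ref{thm:lower}. Fix constants $0<\alpha<\alpha'<\beta\leq1/2$, and set
$$
\theta=N^{-\beta},\qquad\lambda=N^{-\alpha'}.
$$
All statements are for sufficiently large $N$. Implicit constants may depend on $\alpha,\alpha',\beta$.

\subsection{A learner gives a test}

Let $\varepsilon\in[1/N,1/2]$. Let $\mathcal L$ be an algorithm that takes
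\begin{equation}\label{eq:few}
m\leq10^{-6}N/\varepsilon^2
\end{equation}
copies of an $(h+1)$-qubit state and outputs a unit vector. On input $x\in\RR^N$, the \emph{test} prepares $\ket{\psi_x}^{\otimes m}$, runs $\mathcal L$, and accepts if the output is within trace distance $1.1\varepsilon$ of $\ket{\psi_x}$. Let $F(x)$ be its acceptance probability. If $\mathcal L$ runs in time $\poly(N)$, so does the test.

\begin{lemma}\label{lem:sound}
For every fixed $w\in\RR^N$ with $\norm w\leq\sqrt N/100$, we have $\E F(w+G)\leq0.1$.
\end{lemma}
\begin{proof}
Let $x=w+G$. The event $\mathcal E$ that $\norm x^2\leq1.1N$ has probability $1-o(1)$.

\emph{A fixed output rarely passes.} Fix a unit vector $\phi$. Let $V\subseteq\RR^N$ be spanned by the real and imaginary parts of $(\bra1\otimes\id)\phi$. Suppose that $\mathcal E$ holds and that $\phi$ is within trace distance $1.1\varepsilon$ of $\psi_x$. Then the right side of Eq.~\eqref{eq:encode} has squared distance at most $1.21\varepsilon^2(1+16\varepsilon^2\norm x^2/N)$ from $\mathbb C\phi$. Restricting to first qubit $1$ and taking real parts gives
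$$
\mathrm{dist}(x,V)^2\leq1.21\big(N/16+\varepsilon^2\norm x^2\big)\leq N/2.
$$
A standard Gaussian $g$ satisfies $\E e^{-(g+c)^2/2}\leq2^{-1/2}$ for every real $c$. Since $\dim V^\perp\geq N-2$, Markov's inequality gives
\begin{equation}\label{eq:smallball}
\Pr[\mathrm{dist}(x,V)^2\leq N/2]\leq e^{N/4}\,2^{-(N-2)/2}\leq2e^{-0.09N}.
\end{equation}

\emph{The copies nearly lie in a small space.} Consider the symmetric $m$-fold tensors over the span of $\ket0\ket{0^h}$ and the vectors $\ket1\ket z$. Let $\Pi$ project onto those in which at most $N/100$ copies have first qubit $1$. Then
$$
\Tr\Pi\leq\binom{N+\lfloor N/100\rfloor}{N}\leq(101e)^{N/100}\leq e^{0.06N}.
$$
On $\mathcal E$, each copy has first qubit $1$ with probability at most $17.6\varepsilon^2$. By Eq.~\eqref{eq:few} and Markov's inequality, $\psi_x^{\otimes m}$ has weight at most $0.00176$ outside the range of $\Pi$. So it is within trace distance $0.05$ of a unit vector in that range.

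Let $\{E_\phi\}$ be the POVM implemented by $\mathcal L$. On any unit vector in the range of $\Pi$, outcome $\phi$ has probability at most $\Tr(E_\phi\Pi)$. These bounds do not depend on $x$, and they sum to $\Tr\Pi$. With Eq.~\eqref{eq:smallball}, we obtain
$$
\E F(x)\leq o(1)+0.05+e^{0.06N}\cdot2e^{-0.09N}\leq0.1.
$$
\end{proof}

\subsection{Exchanging codewords for noise}

Let $L=\lceil6/(\beta-\alpha')\rceil$. For a constant $K>1$, take the nodes $b_i=K^{i-1}$ for $i\in[L]$. Their Lagrange weights at zero are $\ell_i=\prod_{j\neq i}(1-K^{i-j})^{-1}$, so
\begin{equation}\label{eq:lagrange}
\sum_i\ell_i=1,\qquad\sum_i\ell_ib_i^{\,j}=0\quad\text{for }1\leq j\leq L-1.
\end{equation}
As $K\to\infty$, we have $\ell_1\to1$ and $\ell_i\to0$ for $i\geq2$. Fix $K$ so that $\sum_{i:\ell_i<0}|\ell_i|\leq10^{-6}$. Put
$$
\theta_i=\theta\sqrt{b_i},\qquad T=2\ln N,\qquad s(t)=e^{(t-T)/2}\quad(0\leq t\leq T).
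$$

For each $i$, take an independent Poisson process on $[0,T]$ of rate $|\ell_i|/\theta_i^2$. A point of type $i$ at time $t$ carries the vector $\theta_is(t)S$, with an independent uniform $S\in\Gamma$. Call the point \emph{positive} or \emph{negative} according to the sign of $\ell_i$. Let $Z_t$ be the sum of the vectors carried by the positive points in $(t,T]$ and the negative points in $[0,t]$. With an independent $G$, define
$$
X_t=Z_t+s(t)G.
$$
The endpoints are $X_0=Z_0+G/N$ and $X_T=Z_T+G$. The total number of points is Poisson with mean $O(N^{2\beta}\log N)$, so $Z_t$ can be sampled efficiently.

\begin{claim}\label{claim:ends}
With probability $1-o(1)$, $\norm{X_0}_\Gamma\leq3N^\beta$. Moreover, $\E F(X_T)\leq0.11$.
\end{claim}
\begin{proof}
We have $\int_0^Ts\leq2$ and $\int_0^Ts^2\leq1$. The sum of the coefficients $\theta_is(t)$ over the positive points therefore has mean at most $2\sum_{\ell_i>0}\ell_i/\theta_i\leq2.01/\theta$ and variance at most $\sum_{\ell_i>0}\ell_i\leq2$. Also $\norm{G/N}_\Gamma\leq\norm G/N\leq1$ with probability $1-o(1)$. The first statement follows from Chebyshev's inequality.

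Codewords have mean zero and squared norm $N$, so $\E\norm{Z_T}^2\leq N\sum_{\ell_i<0}|\ell_i|\leq10^{-6}N$. Hence $\norm{Z_T}\leq\sqrt N/100$ with probability at least $0.99$. Now apply Lemma~\ref{lem:sound}.
\end{proof}

We next express the difference between the endpoints in terms of a single planted codeword. Define
$$
H(y)=\E\,F\big(Z_t+s(t)\,S'\circ y\big),\qquad\Delta=\frac{\E F(X_T)-\E F(X_0)}{T},
$$
where the first expectation is over a uniform $t\in[0,T]$, the vector $Z_t$, and a uniform $S'\in\Gamma$. One run of the test produces a bit with mean $H(y)$. The function $H$ is invariant under $y\mapsto S\circ y$ for every $S\in\Gamma$. In particular, it is even.

\begin{claim}\label{claim:hybrid}
For every $S\in\Gamma$,
$$
\Delta=\frac12\E\big[H(G)(\norm G^2-N)\big]-\sum_i\frac{\ell_i}{\theta_i^2}\big(\E H(G+\theta_iS)-\E H(G)\big).
$$
\end{claim}
\begin{proof}
By the invariance of $H$, the right side does not depend on $S$, so we may take $S$ uniform. In this proof $N$ is fixed, and constants may depend on it. Let $f(w,t)=\E F(w+s(t)G)$. Since $F$ is bounded and $s(t)\geq1/N$, the function $f$ is smooth, with bounded derivatives of each order.

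Consider a window $(t,t+\delta]$. Let $W$ be the contribution to $Z_t$ of the points outside it. Then $Z_t$ is $W$ plus the vectors of the positive points in the window, and $Z_{t+\delta}$ is $W$ plus those of the negative points in the window. The window is independent of $W$. It contains exactly one point, of type $i$, with probability $\delta|\ell_i|/\theta_i^2+O(\delta^2)$. It contains two or more points with probability $O(\delta^2)$. Also $W=Z_t$ except with probability $O(\delta)$. Hence, uniformly in $t$,
$$
\frac{\E F(X_{t+\delta})-\E F(X_t)}{\delta}
=\E\Big[\partial_tf(Z_t,t)-\sum_i\frac{\ell_i}{\theta_i^2}\big(f(Z_t+\theta_is(t)S,t)-f(Z_t,t)\big)\Big]+O(\delta).
$$
Since $s'=s/2$, Fact~\ref{fact:gauss}$(iv)$ gives $\partial_tf(w,t)=\frac12\E[F(w+s(t)G)(\norm G^2-N)]$. Let $\delta\to0$ and average over $t\in[0,T]$. Inserting $S'$ changes none of the expectations, because $(S'\circ G,S'\circ S)$ has the same law as $(G,S)$ and $\norm{S'\circ G}=\norm G$. This gives the identity.
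\end{proof}

\subsection{Detecting one codeword}

For the rest of this section, up to the proof of Theorem~\ref{thm:lower}, suppose that the test runs in time $\poly(N)$ and that
\begin{equation}\label{eq:complete}
\E F(X_0)\geq2/3-o(1).
\end{equation}
By Claim~\ref{claim:ends}, $|\Delta|\geq1/(4\ln N)$. Consider the statistic
$$
\Psi=\lambda^{-2}H_2-\sum_i\frac{\ell_i}{\theta_i^2}\big(U_{\theta_i/\lambda}H-H_0\big).
$$
It is well defined because $\theta_i/\lambda=o(1)$.

\begin{claim}\label{claim:psi}
For every $S\in\Gamma$, $\E\,\Psi(G+\lambda S)=\Delta$. On the other hand, $\norm\Psi_2=O(N^{-11})$.
\end{claim}
\begin{proof}
For $y=G+\lambda S$, we have $\E[yy^{\mathsf T}-\id]=\lambda^2SS^{\mathsf T}$. By Fact~\ref{fact:gauss}$(iii)$,
$$
\lambda^{-2}\,\E H_2(y)=\tfrac12\E\big[H(G')(\langle S,G'\rangle^2-N)\big].
$$
By invariance, this does not depend on $S$. Averaging over $S$ replaces $\langle S,G'\rangle^2$ by $\norm{G'}^2$. The first statement now follows from Fact~\ref{fact:gauss}$(i)$ and Claim~\ref{claim:hybrid}.

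Since $H$ is even, its odd Hermite components vanish, and
$$
\Psi=\lambda^{-2}\sum_{j\geq1}\Big(\mathbf 1[j=1]-(\theta/\lambda)^{2j-2}\sum_i\ell_ib_i^{\,j-1}\Big)H_{2j}.
$$
By Eq.~\eqref{eq:lagrange}, the terms with $j\leq L$ vanish. For $j>L$, the coefficient of $H_{2j}$ has modulus at most
$$
2\lambda^{-2}\big(b_L\theta^2/\lambda^2\big)^L=O\big(N\cdot N^{-2(\beta-\alpha')L}\big)=O(N^{-11}).
$$
The components are orthogonal and $\norm H_2\leq1$, which gives the second statement.
\end{proof}

\begin{lemma}\label{lem:weak}
There is a $\poly(N)$-time algorithm whose acceptance probability $f:\RR^N\to[0,1]$ satisfies $\E f(G)\leq N^{-21}$ and $\E f(G+\lambda S)\geq N^{-5}$ for every $S\in\Gamma$.
\end{lemma}
\begin{proof}
We first build an unbiased estimator of $\Psi(y)$. Each of $H_0$ and $U_{\theta_i/\lambda}H(y)$ is the mean of a bit that we can sample. To estimate $H_2(y)$, draw $G'$ and a bit of mean $H(G')$, and multiply the bit by $\frac12\langle yy^{\mathsf T}-\id,G'G'^{\mathsf T}-\id\rangle$. By Fact~\ref{fact:gauss}$(iii)$, the resulting estimator of $\Psi(y)$ has second moment $O(\lambda^{-4}\norm{yy^{\mathsf T}-\id}_F^2+\theta^{-4})$. The expectation of this bound is $O(N^4)$, both for $y=G$ and for $y=G+\lambda S$.

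Let $\widehat\Psi$ be the average of $N^{26}$ independent estimates at the same $y$. Accept if $|\widehat\Psi|\geq\delta$, where $\delta=1/(8\ln N)$.

For $y=G$, Claim~\ref{claim:psi} gives $\E\widehat\Psi^2=O(N^{-22})$. By Markov's inequality, we accept with probability at most $N^{-21}$.

For $y=G+\lambda S$, we have $|\E\widehat\Psi|\geq2\delta$ and $\E\widehat\Psi^2=O(N^4)$. By Cauchy--Schwarz,
$$
\delta\leq\E\big[|\widehat\Psi|\,\mathbf 1[|\widehat\Psi|\geq\delta]\big]\leq O(N^2)\,\Pr[|\widehat\Psi|\geq\delta]^{1/2}.
$$
So we accept with probability at least $N^{-5}$.
\end{proof}

\begin{lemma}\label{lem:strong}
For any known $\mu\geq\lambda\ln^2N$, there is a $\poly(N)$-time detector that rejects $G$, and accepts $G+\mu S$ for every $S\in\Gamma$, each with probability at least $1-N^{-3}$.
\end{lemma}
\begin{proof}
First consider the amplitude $\lambda\ln N$, and put $\rho=1/\ln N$. On input $y$, estimate $U_\rho f(y)$ by averaging $N^{12}$ independent runs of the algorithm of Lemma~\ref{lem:weak}, each on a fresh point $\rho y+\sqrt{1-\rho^2}\,G'$. Accept if the estimate is at least $N^{-5}/3$. For $y=G$, Markov's inequality bounds the acceptance probability by $3N^{-16}$.

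For $y=G+(\lambda\ln N)S$, we have $U_\rho f(y)=U_\rho f^S(G)$, where $f^S(x)=f(x+\lambda S)$. Let $p=\E f^S(G)\geq N^{-5}$. Since $0\leq f^S\leq1$, hypercontractivity gives
$$
\norm{U_\rho f^S}_2^2\leq p^{2/(1+\rho^2)}\leq p^2\cdot p^{-2\rho^2}\leq p^2e^{10/\ln N}.
$$
So $U_\rho f(y)$ has mean $p$ and variance $o(p^2)$. The sampling error has variance at most $N^{-12}=o(p^2)$. By Chebyshev's inequality, we accept with probability $1-o(1)$.

To reduce the error, split the observation. Given $y=G+\mu S$, append $r-1$ fresh standard Gaussian vectors and mix the $r$ vectors by an orthogonal matrix whose first column is constantly $1/\sqrt r$. This produces $r$ independent observations of $S$ at amplitude $\mu/\sqrt r$. For $r=O(\log N)$, this amplitude is at least $\lambda\ln N$, and mixing with further noise lowers it to exactly that value. The same operations take pure noise to independent pure noise. A majority vote over the $r$ observations completes the proof.
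\end{proof}

\subsection{Decoding}

\begin{lemma}\label{lem:decode}
If the test runs in time $\poly(N)$ and Eqs.~\eqref{eq:few} and~\eqref{eq:complete} hold for all large $h$, then one can decode at amplitude $\mu=N^{-\alpha}$ in quantum time $\poly(N)$.
\end{lemma}
\begin{proof}
Let $Y=G+\mu(-1)^q$. Single out one variable and write $q(z_1,z')=q_0(z')+z_1u_*(z')$, where $u_*$ is affine. For each of the $N$ affine functions $u$ on $\FF_2^{h-1}$, form
$$
Y_u(z')=\frac{Y(0,z')-(-1)^{u(z')}Y(1,z')}{\sqrt2}.
$$
This vector is standard Gaussian noise plus the signal
$$
\sqrt2\,\mu\,(-1)^{q_0(z')}\,\mathbf 1[u(z')\neq u_*(z')].
$$
If $u=u_*$, every restriction of $Y_u$ is pure noise. If $u\neq u_*$, the set $\{u\neq u_*\}$ contains an affine hyperplane. In affine coordinates on that hyperplane, $Y_u$ is a noisy codeword of $\Gamma_{h-2}$ at amplitude $\sqrt2\mu$.

Since $\alpha<\alpha'$, Lemma~\ref{lem:strong} applies at length $N/4$ with this amplitude. Run its detector on the restriction of every $Y_u$ to every affine hyperplane. Output a function $u$ for which all runs reject. The output is $u_*$ provided that at most $2N$ specified runs are correct: all those for $u_*$, and one for each other $u$. This fails with probability $O(N^{-2})$.

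Repeating for each variable determines $q$ up to its constant term. The sign of the correlation of $Y$ with the resulting codeword determines that term, with error at most $e^{-\mu^2N/2}=o(1)$.
\end{proof}

\paragraph{Putting everything together.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $\alpha<1/a$, choose $\alpha<\alpha'<\beta<1/a$. Run the learner with $n=h+1$ and with whichever of the following settings it supports:
$$
(\varepsilon,\xi)=(1/2,\ 1+6N^\beta)\qquad\text{or}\qquad(\varepsilon,\xi)=(N^{-\beta}/12,\ 2).
$$
In both cases $\xi=1+12\varepsilon N^\beta$ and $\xi/\varepsilon=O(N^\beta)$. The learner runs in time $\poly(N)$ and uses $\poly(h)\,N^{a\beta}/\varepsilon^2=o(N/\varepsilon^2)$ copies, so Eq.~\eqref{eq:few} holds. By Claim~\ref{claim:ends} and Eq.~\eqref{eq:extent}, the state $\psi_{X_0}$ satisfies the learner's promise with probability $1-o(1)$. This gives Eq.~\eqref{eq:complete}, and Lemma~\ref{lem:decode} supplies the decoder.

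Finally, suppose a feasible learner uses $\poly(n)\,\xi^{a'}/\varepsilon^{b'}$ copies. If $a'<4$, apply the above with $\varepsilon=1/2$ and $a=\max\{a',2\}$. If $b'<6$, apply it with $\xi=2$ and $a=\max\{b'-2,2\}$. In either case $1/a>1/4$, which contradicts Conjecture~\ref{conj:rm}.
\end{proof}

\section{A matching algorithm}

The main step finds a small subspace that captures a constant fraction of the state. We state it for an arbitrary list of observables, since we will apply it to residual states.

\begin{theorem}[Subspace learning]\label{thm:subspace}
Let $k\geq1$, and let $B_1,\ldots,B_M$ be known $D\times D$ Hermitian matrices of norm at most $1$. Suppose the unknown state $\ket\phi$ satisfies
\begin{equation}\label{eq:promise}
\proj\phi\preceq k\sigma\quad\text{for some }\sigma\in\mathrm{conv}\{B_1,\ldots,B_M\}\text{ with }\Tr\sigma\leq1.
\end{equation}
There is an algorithm that uses $O(k^2\log^{3/2}(2MDk))$ copies and time $\poly(M,D,k)$, and outputs a projector $Q$ of rank at most $8k$ such that $\norm{Q\phi}\geq0.1$ with probability at least $0.85$.
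\end{theorem}

\subsection{Soft threshold measurements}

For an operator $X$ on one copy, let $X^{(i)}$ be its action on the $i$th of $m$ copies, and let $\overline X=\frac1m\sum_iX^{(i)}$. The next lemma bounds the disturbance to one copy in proportion to the probability of acceptance. It is an operator inequality, so it remains valid after the copies have become entangled.

\begin{lemma}\label{lem:disturb}
Let $O$ be Hermitian with $\norm O\leq1$. Let $g(x)=1/(1+e^{-\nu(x-x_0)})$, where $x_0\in\RR$ and $0<\nu\leq m/3$. Put $K_1=g(\overline O)^{1/2}$ and $K_0=(\id-g(\overline O))^{1/2}$. For every Hermitian $X$,
$$
\pm\big(K_0\overline XK_0+K_1\overline XK_1-\overline X\big)\preceq(\nu/m)^2\,\norm X\;g(\overline O).
$$
\end{lemma}
\begin{proof}
It suffices to treat $X^{(1)}$ in place of $\overline X$. All operators involved commute with $O^{(2)},\ldots,O^{(m)}$. We may therefore work in a joint eigenspace of these, where $\overline O=y+O/m$ for a scalar $y$.

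Let $u(x)=\arctan e^{\nu(x-x_0)/2}$. Then $g=\sin^2u$ and $0\leq u'\leq(\nu/2)\sqrt g$. Put $E=u(y+O/m)-u(y)$, so that $K_0=\cos(u(y)+E)$ and $K_1=\sin(u(y)+E)$. The angle addition formulas give
$$
K_0XK_0+K_1XK_1=(\cos E)X(\cos E)+(\sin E)X(\sin E).
$$
Since $\norm{\cos E-\id}\leq\norm E^2/2$ and $\norm{\sin E}\leq\norm E$, this differs from $X$ by at most $2\norm E^2\norm X$ in norm.

Let $I=[y-1/m,y+1/m]$. As $0\leq(\ln g)'\leq\nu$ and $e^{2\nu/m}\leq2$, we have
$$
2\norm E^2\leq2\Big(\frac\nu{2m}\Big)^2\max_Ig\leq\Big(\frac\nu m\Big)^2\min_Ig.
$$
Finally, $(\min_Ig)\,\id\preceq g(y+O/m)$.
\end{proof}

\subsection{Subspace learning}

Set
$$
\eta=\frac1{16k},\quad\Lambda=\ln\frac{4D}{\eta^2},\quad T=\Big\lceil\frac{10M\Lambda}{\eta^3}\Big\rceil,\quad\nu=\frac{\ln T}\eta,\quad m=\Big\lceil\frac{15\nu\sqrt\Lambda}\eta\Big\rceil,
$$
and let $g(x)=1/(1+e^{-\nu(x-4\eta)})$. These choices give
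\begin{equation}\label{eq:param}
(\nu/m)^2\Lambda\leq\eta^2/200.
\end{equation}

\begin{tcolorbox}[colback=gray!10]
\textbf{Algorithm 1: Subspace learning}

Take $m$ copies of $\ket\phi$, which are kept throughout. Store the matrix $\omega_0=\id/D$ classically. For $t=0,\ldots,T-1$:
\begin{enumerate}
\item Let $Q_t$ project onto the eigenvectors of $\omega_t$ with eigenvalue above $1/(8k)$. Let $R_t=\id-Q_t$.
\item Draw $j\in[M]$ uniformly. Put $O=R_tB_jR_t$ and $A=\overline O-\Tr(O\omega_t)$.
\item Measure the $m$ copies with Kraus operators $g(A)^{1/2}$ (\emph{accept}) and $(\id-g(A))^{1/2}$ (\emph{reject}).
\item On rejection, set $\omega_{t+1}=\omega_t$. On acceptance, set
$$
\omega_{t+1}=\Big(1-\frac{\eta^2}4\Big)\frac{\exp(\ln\omega_t+\eta O)}{\Tr\exp(\ln\omega_t+\eta O)}+\frac{\eta^2}4\cdot\frac\id D.
$$
\end{enumerate}
\textbf{Return} $Q_t$ for a uniformly random $t\in\{0,\ldots,T-1\}$.
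\end{tcolorbox}

Mixing in $\id/D$ is the fixed-share device of Herbster and Warmuth~\cite{HW98}. It ensures that $0\preceq-\ln\omega_t\preceq\Lambda\id$ at all times.

\subsubsection{Correctness}

Condition on the classical history before step $t$. Let $\varrho_t$ be the joint state of the copies, and let $\rho_t$ be the average of its single-copy marginals. Thus $\Tr(\varrho_t\overline X)=\Tr(\rho_tX)$ for every $X$.

The spectrum of $A$ lies in $[-2,2]$. On this interval,
\begin{equation}\label{eq:scalar}
xg(x)\geq3\eta\,g(x)-3/T,\qquad g(x)\geq(x-4\eta)/4.
\end{equation}
The first inequality holds because $g(x)\leq e^{-\nu\eta}=1/T$ for $x<3\eta$. The second holds because $g(x)\geq1/2$ for $x\geq4\eta$.

\begin{claim}[Few acceptances]\label{claim:accept}
The expected number of acceptances is at most $\Lambda/\eta^2$.
\end{claim}
\begin{proof}
We use the potential $\Phi_t=-\Tr(\rho_t\ln\omega_t)$. It is nonnegative, and $\Phi_0=\ln D$. Condition on the history and on $j$, and let $p=\Tr(\varrho_tg(A))$ be the acceptance probability.

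First perform the measurement while holding $\omega_t$ fixed. By Lemma~\ref{lem:disturb} with $X=-\ln\omega_t$ and Eq.~\eqref{eq:param}, the potential increases in expectation by at most $\eta^2p/200$.

Next perform the update. By the Golden--Thompson inequality,
$$
\ln\Tr\exp(\ln\omega_t+\eta O)\leq\ln\Tr(\omega_te^{\eta O})\leq\eta\Tr(O\omega_t)+\eta^2.
$$
The logarithm is operator monotone, and $-\ln(1-\eta^2/4)\leq\eta^2/2$. So on acceptance,
$$
-\ln\omega_{t+1}\preceq-\ln\omega_t-\eta\big(O-\Tr(O\omega_t)\big)+\tfrac32\eta^2.
$$
In the state after acceptance, $A$ has expectation $\Tr(\varrho_tAg(A))/p$. By Eq.~\eqref{eq:scalar}, the update therefore changes the potential in expectation by at most
$$
-\eta\Tr(\varrho_tAg(A))+\tfrac32\eta^2p\leq-\tfrac32\eta^2p+3\eta/T.
$$
The total expected change in one step is at most $-\eta^2p+3\eta/T$. Summing over all steps bounds the expected number of acceptances by $(\ln D+3\eta)/\eta^2\leq\Lambda/\eta^2$.
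\end{proof}

\begin{claim}[The copies survive]\label{claim:survive}
For every $t$, $\Pr[\langle\phi|\rho_t|\phi\rangle<0.81]\leq0.03$.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:disturb} with $X=\proj\phi$ at each step and sum. By Claim~\ref{claim:accept} and Eq.~\eqref{eq:param},
$$
\E\big[1-\langle\phi|\rho_t|\phi\rangle\big]\leq(\nu/m)^2\Lambda/\eta^2\leq1/200.
$$
Now use Markov's inequality.
\end{proof}

\begin{claim}[A witness exists]\label{claim:witness}
Condition on a history for which $\langle\phi|\rho_t|\phi\rangle\geq0.81$ and $\norm{Q_t\phi}<0.1$. Then step $t$ accepts with probability at least $\eta/M$.
\end{claim}
\begin{proof}
We have $\norm{\rho_t^{1/2}R_t\phi}\geq\norm{\rho_t^{1/2}\phi}-\norm{Q_t\phi}\geq0.8$. Eq.~\eqref{eq:promise} implies $\sigma\succeq0$, and it gives
$$
\Tr(\sigma R_t\rho_tR_t)\geq\frac{0.64}k,\qquad\Tr(\sigma R_t\omega_tR_t)\leq\norm{R_t\omega_tR_t}\leq\frac1{8k}.
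$$
The difference is at least $1/(2k)=8\eta$. Since $\sigma$ is a convex combination of the $B_j$, some $j$ has $\Tr\big(R_tB_jR_t(\rho_t-\omega_t)\big)\geq8\eta$. This $j$ is drawn with probability $1/M$. For it, $\Tr(\varrho_tA)\geq8\eta$, so Eq.~\eqref{eq:scalar} gives $\Tr(\varrho_tg(A))\geq\eta$.
\end{proof}

By Claims~\ref{claim:accept} and~\ref{claim:witness}, the expected number of steps at which the hypotheses of Claim~\ref{claim:witness} hold is at most $M\Lambda/\eta^3\leq T/10$. Together with Claim~\ref{claim:survive}, this shows that a uniformly random $t$ has $\norm{Q_t\phi}<0.1$ with probability at most $0.13$. Every $Q_t$ has rank at most $8k$, because $\Tr\omega_t=1$.

\subsubsection{Complexity}

The algorithm uses $m=O(k^2\sqrt\Lambda\log T)=O(k^2\log^{3/2}(2MDk))$ copies. To implement step 3, rotate each copy into the eigenbasis of $O$ and reversibly compute the eigenvalue $x$ of $A$. Rotate an ancilla to $\sqrt{1-g(x)}\ket0+\sqrt{g(x)}\ket1$, undo the computation and the basis changes, and measure the ancilla. This takes $\poly(m,D)$ gates. The remaining steps are classical operations on $D\times D$ matrices, and $T=\poly(M,D,k)$. This proves Theorem~\ref{thm:subspace}.

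\subsection{Tomography}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\xi/\varepsilon\geq2^n$, Theorem~\ref{thm:qst} already suffices, so assume otherwise. Let $W_1,\ldots,W_M$ be the $M=2\cdot4^n$ signed Paulis. Put $w_0=\varepsilon^2/2$ and $k=\xi^2/w_0$. With these parameters, Algorithm~1 uses $m=O(n^{3/2}k^2)$ copies.

Maintain a projector $P$, initially zero, and write $w=\norm{(\id-P)\psi}^2$. One round proceeds as follows.
\begin{enumerate}
\item Measure $\lceil20m/w_0\rceil$ fresh copies with $\{P,\id-P\}$. Each outcome $\id-P$ leaves a copy of $\phi=(\id-P)\psi/\sqrt w$.
\item If at least $m$ copies of $\phi$ result, run Algorithm~1 on them with $B_j=(\id-P)W_j(\id-P)$. Replace $P$ by the projector onto the sum of the ranges of $P$ and $Q$.
\end{enumerate}

Suppose $w\geq w_0$. The expected number of trials needed for $m$ copies of $\phi$ is at most $m/w_0$, so we obtain them with probability at least $0.95$. By Fact~\ref{fact:dominate}, Eq.~\eqref{eq:promise} holds with $\sigma=(\id-P)\sigma_*(\id-P)$. The new residual weight is at most $w\norm{(\id-Q)\phi}^2$, so it is at most $0.99w$ with probability at least $0.95\cdot0.85\geq0.8$.

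The weight never increases. After $J$ rounds, therefore, $\E[w\,\mathbf 1[w\geq w_0]]\leq0.992^J$. For a suitable $J=O(\log(1/\varepsilon))$, we have $w<w_0$ with probability at least $0.9$.

The range of $P$ now has dimension at most $8kJ$. Postselect fresh copies on $P$ and apply Theorem~\ref{thm:qst} within this range, with infidelity $\varepsilon^2/2$. This uses $O(kJ/\varepsilon^2)$ copies and succeeds with probability at least $0.9$. The output has fidelity at least $(1-\varepsilon^2/2)^2\geq1-\varepsilon^2$ with $\psi$, so it is within trace distance $\varepsilon$.

The total number of copies is $O(Jm/\varepsilon^2)=O(n^{3/2}\xi^4\varepsilon^{-6}\log(1/\varepsilon))$, and the time is $\poly(2^n,\xi,1/\varepsilon)$.
\end{proof}

\begin{remark}
The exponent of $k$ in Theorem~\ref{thm:subspace} is optimal without any conjecture. By Cauchy--Schwarz, the Pauli coefficients of any $n$-qubit $\proj\psi$ have $\ell_1$-norm at most $2^{n/2}$. So every pure state satisfies Eq.~\eqref{eq:promise} for the signed Paulis, with $k=2^{n/2}$ and $\sigma=\proj\psi/k$. A smaller exponent would, by the proof above, learn all pure states to constant accuracy from $o(2^n)$ copies. This is impossible~\cite{HHJWY17}.
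\end{remark}

\section{Applications}

We now prove the two items of Corollary~\ref{cor:apps}.

\subsection{Stabilizer decompositions}

Suppose the algorithm in item $(i)$ exists. Run it with $\tau=(100\xi)^{-2}$ on a state $\ket\psi=\sum_ic_i\ket{s_i}$ with $\sum_i|c_i|\leq\xi$. When it succeeds,
$$
|1-\langle\psi|v\rangle|\leq\sum_i|c_i|\,|\langle s_i|\psi-v\rangle|\leq\xi\sqrt\tau=0.01.
$$
So $v/\norm v$ has fidelity at least $(0.99/1.1)^2>3/4$ with $\psi$. This is a feasible learner for $\varepsilon=1/2$ that uses $\poly(n)\,\xi^{4-2\gamma}$ copies. By Theorem~\ref{thm:lower}, it contradicts Conjecture~\ref{conj:rm}.

\subsection{Stabilizer rank}

Suppose the algorithm in item $(ii)$ exists. Choose $1/4<\alpha<\alpha'<\beta<1/(4-2\gamma)$ and $\varepsilon=1/2$. With probability $1-o(1)$, the vector $Z_0$ is a combination of $O(N^{2\beta}\log N)$ codewords. Then $\psi_{Z_0}$ has stabilizer rank at most $r$, for a fixed $r=O(N^{2\beta}\log N)$. With this rank parameter, the algorithm runs in time $\poly(N)$ and uses $m=o(N)$ copies. So Eq.~\eqref{eq:few} holds.

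Since $X_0-Z_0=G/N$, the states $\psi_{X_0}$ and $\psi_{Z_0}$ are within trace distance $O(1/N)$ with probability $1-o(1)$. Their $m$-fold tensor powers are then within trace distance $o(1)$. On copies of $\psi_{X_0}$, the algorithm therefore outputs a vector within distance $1/2+o(1)\leq1.1\varepsilon$ of $\psi_{X_0}$, with probability at least $2/3-o(1)$. This is Eq.~\eqref{eq:complete}. Lemma~\ref{lem:decode} gives a decoder at amplitude $N^{-\alpha}$, contradicting Conjecture~\ref{conj:rm}.

\appendix

\section{Low-degree evidence for the decoding threshold}\label{app:lowdeg}

This routine calculation is not used in any of our proofs. Consider distinguishing $G+\mu S$, with $S\in\Gamma_h$ uniform, from $G$. By the formula for additive Gaussian models in~\cite{KWB19}, the projection of the likelihood ratio onto polynomials of degree at most $2J$ has squared norm
$$
\sum_{j=0}^J\frac{\mu^{4j}}{(2j)!}\,\E\langle S,S'\rangle^{2j},
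$$
where $S,S'\in\Gamma_h$ are independent and uniform.

Let $C$ be the alternating bilinear form of the quadratic polynomial defining $S\circ S'$. It is uniformly distributed, and $\langle S,S'\rangle^2\leq N|\ker C|$. A fixed $r$-dimensional subspace lies in $\ker C$ with probability $2^{-rh+r(r+1)/2}$. At most $2^{rh+rj}$ tuples of $j$ vectors have rank $r$. Summing over $r\leq j$ gives $\E|\ker C|^j\leq2^{O(j^2)}$. The squared norm is therefore at most
$$
1+\sum_{j=1}^J\big(\mu^4N\,2^{O(j)}\big)^j.
$$
For $\mu=N^{-\alpha}$ with $\alpha>1/4$, this is $1+o(1)$ whenever $J\leq c_\alpha\log N$, for a small constant $c_\alpha>0$. So no polynomial of such degree separates the two distributions in mean by a constant multiple of its standard deviation under pure noise. This supports Conjecture~\ref{conj:rm} but does not prove it.

\end{document}
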